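# Comparing Risk Scores Under Confounded Censoring: Sharp Regret Bounds and the Cost of Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A new risk score is often adopted because its concordance index exceeds that of the score in use. The outcomes needed for this comparison are censored by the status quo's own interventions, which depend on unrecorded information. We determine what can be concluded with no assumption on that censoring. The sharp upper bound on concordance regret has a closed form if follow-up has no horizon, or if the status quo treats cases in the order of its own score. With both a horizon and overrides, deciding whether the data certify an improvement is coNP-complete, although each score alone can be bounded sharply in quadratic time. Three intervention dates suffice for hardness, while two can be handled exactly. Nevertheless, two minimum cuts always give a valid regret interval at most 9/8 times as long as the sharp one. Subtracting single-score bounds achieves no constant factor. We extend the bounds to instrumental variables and, in the assumption-free setting, give finite sample confidence intervals that require no nuisance estimation.

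## 1 Introduction

An auditor who must decide whether to replace a policy needs to know the difference between two performance levels. Guerdan et al. [2023, 2024] observed that, under confounding, this difference can be better identified than either level. A *two step* audit bounds each policy separately and subtracts. Their *one step* audit bounds the difference directly, so that uncertainty shared by the policies cancels. For binary actions and outcomes, the calculation involves two unknown numbers.

One of their motivating applications, the revision of the MELD score for liver allocation, requires more. Such revisions are judged by how well the scores order patients by time to death [Kim et al., 2021]. That time is hidden whenever the status quo provides a transplant. Each hidden outcome enters many pairs, and the worst outcome for one pair may be the best for another. The one step bound becomes a nonconvex problem over all hidden outcomes at once.

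This work shows when that problem can be solved exactly and how little is lost when it cannot. We make three contributions:

- We characterize the sharp regret interval for concordance under arbitrary confounded censoring (§ 3.1). Hidden outcomes interact only through pairs in which the status quo overrode its own score and one outcome reaches the horizon.
- We prove that sharp comparison is computationally harder than sharp evaluation, unless P = NP. We then compute an interval within a factor 9/8 of sharp on every dataset (§ 3.2).
- We reduce instrumental variable bounds to the same problem (§ 3.3) and give distribution-free confidence intervals for the assumption-free setting (§ 3.4).

## 2 Problem formulation

Let $X$ be recorded covariates and $U$ unmeasured confounders. The proposed score is $A=\pi(X)$ and the status quo score is $B=\pi_0(X,U)$. Both are recorded, and lower scores indicate greater urgency.

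Let $Y\in(0,\tau]$ be the time to the event without intervention, truncated at a horizon $\tau$. We allow $\tau=\infty$, in which case $Y$ is finite and never equals $\tau$. The status quo intervenes at a time $C\in[0,\infty]$ that may depend arbitrarily on $(X,U,Y)$. If $C\ge Y$, then $Y$ is recorded. Otherwise the case is *censored*, and we learn $C$ and that $Y\in(C,\tau]$. In both cases we call the set of possible outcomes the *window* $W$, and we write $P$ for the law of $O=(A,B,W)$.

For a score $S$, let $\kappa(S)=\mathbb E[\operatorname{sgn}(S'-S)\operatorname{sgn}(Y'-Y)]$, where primes denote an independent copy. The concordance index, with half credit for tied scores, is

$$\operatorname{conc}(S)=\tfrac12+\frac{\kappa(S)}{2\,p(Y\ne Y')}$$

[Harrell et al., 1982, Uno et al., 2011]. We define the regret as the net increase in the probability of misordering a random pair:

$$R=\tfrac12\{\kappa(B)-\kappa(A)\}=p(Y\neq Y')\,\{\operatorname{conc}(B)-\operatorname{conc}(A)\}. \tag{1}$$

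Thus $R<0$ exactly when the proposed score has the higher concordance index. For continuous outcomes without a horizon, $R$ is the difference of the indices.

A *completion* of $P$ is a law of $(O,Y)$ with $O\sim P$ and $Y\in W$. Every completion is possible, because $U$ may contain $(Y,B,C)$. The *sharp interval* $[\underline R,\overline R]$ runs from the infimum to the supremum of $R$ over completions. The data *certify an improvement* if $\overline R<0$. Exchanging the scores negates $R$, so any method for $\overline R$ also gives $\underline R$.

### 2.1 Framework examples

- **Revising an allocation score.** $Y$ is survival without a transplant, $C$ is the transplant date, and $\tau$ is 90 days. Clinicians may depart from the order given by $B$ for unrecorded reasons.
- **Replacing human ratings.** $B$ is a clinician's recorded triage rating, $Y$ is time to deterioration, and $C$ is the time of a preventive transfer.
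- **Selective labels with real-valued outcomes.** $Y$ is a positive measure of job performance, seen only for those hired. Rejected applicants have $C=0$.

Subgroup comparisons follow by conditioning $P$ on the subgroup.

## 3 Methodology

In §§ 3.1–3.3, $P$ has finite support, as it does for any dataset. Section 3.4 allows arbitrary $P$. All proofs appear in Appendix A.

### 3.1 Sharp policy regret bounds

Let $P$ consist of cases $1,\dots,n$ with masses $p_i>0$ and scores $(a_i,b_i)$. Cases in $\mathcal E$ have recorded outcomes $y_i$. Cases in $\mathcal C$ are censored at times $c_i$. Put

$$k_{ij}=\tfrac12\{\operatorname{sgn}(b_j-b_i)-\operatorname{sgn}(a_j-a_i)\},\qquad w_{ij}=2p_ip_jk_{ij}^+,$$

where $k^+=\max(k,0)$. Write $i\prec j$ if $k_{ij}>0$. Apart from ties, this means that the status quo score puts $i$ first and the proposed score puts $j$ first.

Since $k_{ii}=0$, regret is affine in the outcome law of each case. Its extremes are therefore attained by assigning a single outcome $y_j\in W_j$ to each case, which gives

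$$R(y)=\sum_{i\prec j}w_{ij}\operatorname{sgn}(y_j-y_i). \tag{2}$$

Pairs on which the scores agree have cancelled. Let $R_{\mathcal E}$ be the known part of (2), in which both cases lie in $\mathcal E$. Define the *override pairs*

$$\mathcal F=\{(i,j)\in\mathcal C^2: i\prec j,\ c_j<c_i\}.$$

In such a pair, $j$ was treated first although its status quo score was no more urgent. For $j\in\mathcal C$ and $t\in W_j$, define

$$g_j(t)=\sum_{\ell\in\mathcal E}(w_{\ell j}-w_{j\ell})\operatorname{sgn}(t-y_\ell)+\sum_{\ell\in\mathcal C}w_{\ell j}\big(2\cdot\mathbf 1\{t>c_\ell\}-1\big)-\mathbf 1\{t=\tau\}\sum_{\ell\in\mathcal C}w_{j\ell}.$$

This function depends only on observed data.

**Theorem 3.1.** *The sharp upper regret bound is*

$$\overline R=R_{\mathcal E}+\max_{y}\Big\{\sum_{j\in\mathcal C}g_j(y_j)+\sum_{(i,j)\in\mathcal F}w_{ij}\mathbf 1\{y_i=\tau\}\mathbf 1\{y_j\le c_i\}\Big\}. \tag{3}$$

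*In particular, if $\tau=\infty$ or $\mathcal F=\emptyset$, then*

$$\overline R=R_{\mathcal E}+\sum_{j\in\mathcal C}\ \max_{t\in W_j}g_j(t), \tag{4}$$

*which takes $O(n^2)$ arithmetic operations to evaluate.*

Formula (4) optimizes each hidden outcome separately. It counts every censored pair in favor of the status quo unless a censoring time rules this out. The content of the theorem is that one assignment of outcomes achieves all of these favorable orderings together. The formula gives both endpoints when there is no horizon, and also under selective labels, where all censoring times are equal.

### 3.2 The cost of cancellation

The interaction in (3) is an obstacle specific to comparison. For a sample of equally weighted cases without tied scores, the sharp bounds on $\kappa(A)$ and $\kappa(B)$ take $O(n^2)$ operations, even with a horizon (Proposition A.1).

**Theorem 3.2.** *Deciding whether $\overline R<0$ is coNP-complete. This holds for equally weighted cases without tied scores, with $\tau=6$, censoring times in $\{0,2,4\}$, and recorded outcomes in $\{1,3,5,6\}$.*

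Almost all of the benefit of cancellation can still be obtained. We give each censored case two outcomes, $y_j,y_j'\in W_j$, and let each copy interact only with the opposite copy of other cases:

$$\begin{aligned}R^+=R_{\mathcal E}+\tfrac12\max_{y,y'}\Big\{&\sum_{j\in\mathcal C}\big[g_j(y_j)+g_j(y_j')\big]\\&+\sum_{(i,j)\in\mathcal F}w_{ij}\big[\mathbf 1\{y_i=\tau,\ y_j'\le c_i\}+\mathbf 1\{y_i'=\tau,\ y_j\le c_i\}\big]\Big\}.\end{aligned} \tag{5}$$

Let $R^-$ be the negative of (5) computed with the scores exchanged.

**Theorem 3.3.** *Each of $R^-$ and $R^+$ is given by one minimum cut in a network with $O(n^2)$ nodes and arcs. The interval $[R^-,R^+]$ contains the sharp interval, and*

$$R^+-\overline R\le\tfrac14\sum_{(i,j)\in\mathcal F}w_{ij},\qquad\quad R^+-R^-\le\tfrac98\,(\overline R-\underline R).$$

*If there are at most two distinct censoring times, the two intervals are equal.*

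The guarantee is relative to the sharp length. It therefore remains useful when the scores are nearly identical and the sharp interval is very short. Theorems 3.2 and 3.3 also locate the onset of hardness at exactly three intervention dates.

### 3.3 Partial identification with an instrument

Suppose that both scores are functions of $X$, and that a variable $Z$, such as the assigned clinician, affects when interventions occur. Let $X$ and $Z$ take finitely many values. Let all recorded times lie in a finite grid that contains $0$.

**Assumption 1.** *(Instrument) $Z\perp\!\!\!\perp Y\mid X$.*

Fix $x$, and let $z$ range over values with positive probability given $x$. Let $e_z(t)$ be the probability, given $(x,z)$, of a recorded outcome equal to $t$. Let $r_z(t)$ be the probability of censoring at time $t$ or later. On the grid, define

$$e(t)=\max_z e_z(t),\qquad r(t)=\max_{s\ge t}\max_z\Big[r_z(s)-\sum_{u>s}\{e(u)-e_z(u)\}\Big]^+. \tag{6}$$

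**Theorem 3.4.** *Under Assumption 1, there is a law $P^*$ with the same covariate distribution as $P$, whose recorded outcome probabilities given $x$ are $e(t)$ and whose probabilities of censoring at $t$ or later are $r(t)$. The laws of $(X,Y)$ consistent with the data and Assumption 1 are exactly those given by completions of $P^*$.*

An instrument thus amounts to a less heavily censored dataset. Applying Theorems 3.1 and 3.3 to $P^*$ gives the sharp instrumental variable interval and its 9/8 approximation.

### 3.4 Finite sample regret intervals

Now let $O_1,\dots,O_n$, with $n\ge2$, be independent draws from an arbitrary $P$, and let $P_n$ be their empirical law. Put $\delta_n=\sqrt{2\log(2/\alpha)/\lfloor n/2\rfloor}+1/n$.

**Theorem 3.5.** *The interval $[R^-(P_n)-\delta_n,\ R^+(P_n)+\delta_n]$ contains the true regret with probability at least $1-\alpha$. For a universal constant $K$, its expected length is at most*

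$$\tfrac98\{\overline R(P)-\underline R(P)\}+K\frac{\log^{3/2}n}{\sqrt n}+2\delta_n.$$

*Moreover, $\mathbb E|\overline R(P_n)-\overline R(P)|\le K\log^{3/2}(n)/\sqrt n$.*

The sharp bound can therefore be estimated at nearly the parametric rate, without smoothness or overlap conditions. Yet unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator attains error $O(n^{-c})$ uniformly in $P$, for any $c>0$. Indeed, on an instance of Theorem 3.2 with $n_0$ cases, $\overline R$ is a multiple of $2/n_0^2$. Polynomially many draws from that instance would determine it with high probability.

## 4 Worked example

Consider four equally weighted cases with no horizon.

| Case | Status quo score | Proposed score | Observation |
|---|---|---|---|
| 1 | 1 | 3 | $Y=3$ |
| 2 | 2 | 2 | $Y>1$ |
| 3 | 3 | 1 | $Y=2$ |
| 4 | 4 | 4 | $Y>1$ |

Here $R=\frac18\{\operatorname{sgn}(y_2-3)+\operatorname{sgn}(2-y_2)-1\}$. We compare three audits.

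- **Two step.** The sharp single-score bounds are $\kappa(B)\in[-\frac34,\frac14]$ and $\kappa(A)\in[-\frac14,\frac34]$. They give $R\in[-\frac34,\frac14]$.
- **Pair by pair.** Cancelling agreeing pairs and bounding each remaining pair separately gives $[-\frac38,\frac18]$.
- **Sharp.** Theorem 3.1 gives $[-\frac38,-\frac18]$.

Only the sharp interval certifies the improvement. It uses the fact that $y_2$ cannot be both above 3 and below 2.

If the first outcome is changed to 2, the three intervals become $[-\frac38,\frac38]$, $[-\frac14,\frac14]$ and $\{0\}$. Neither simpler audit is within any constant factor of sharp.

## 5 Discussion

For concordance, a one step audit can be arbitrarily more informative than a two step audit. It can also be intractable when the two step audit is easy. Recovering tractability lengthens the interval by at most one eighth, and the loss at the certifying endpoint is controlled by the mass of overrides.

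Several limits remain. With a horizon, our guarantees concern the regret (1). It has the sign of the difference in concordance indices, but we do not give sharp bounds on that normalized difference. We do not know whether 9/8 is the best factor attainable in polynomial time. Theorem 3.5 does not cover estimation of $P^*$, and we do not treat the marginal sensitivity model.

## 6 Related work

Guerdan et al. [2023] introduce one step comparison with a confounded status quo, improving on the subtraction of single-policy bounds such as those of Rambachan et al. [2022]. Guerdan et al. [2024] add further classification metrics, identification strategies and estimators. Both papers concern binary actions and outcomes. The idea of cancelling the region of agreement is theirs.

The closest work on concordance is arXiv:2612.19909, which characterizes sharp bounds on the truncated concordance index of a risk score under dependent right censoring. We claim no novelty for single-score identification, and include Proposition A.1 to make the contrast in running time self-contained. To our knowledge, the sharp two-score bounds, their complexity and the relative length guarantee are new.

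Petrik et al. [2016] show that robust baseline regret minimization is NP-hard in Markov decision processes. Hardness is also known for Kendall distances between partial and total orders [Brandenburg et al., 2012] and for maximum cut on permutation graphs [de Figueiredo et al., 2023]. Our reduction passes through planar spin systems with fields, following Barahona [1982].

The exchange step in Theorem 3.1 is an increasing differences argument in the sense of Topkis [1978]. The doubling in (5) is roof duality [Hammer et al., 1984] combined with the threshold encoding of Ishikawa [2003]. The envelope $e$ in (6) appears in Kitagawa [2021]. Theorem 3.5 uses Maurey's sampling argument and standard empirical process bounds [van der Vaart and Wellner, 1996].

## A Appendix

### A.1 Sharp bounds

If $i\prec j$, then $b_i\le b_j$ and $a_i\ge a_j$, with at least one inequality strict. Consequently

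$$b_i-a_i<b_j-a_j,\qquad k_{\ell i}\le k_{\ell j}\quad\text{and}\quad k_{j\ell}\le k_{i\ell}\quad\text{for all }\ell. \tag{7}$$

For censored cases, write $h_i=\mathbf 1\{y_i=\tau\}$ and $f_{ij}=\mathbf 1\{y_j\le c_i\}$. A censored pair $i\prec j$ is an *avoidable inversion* if $c_i<y_j<y_i$.

**Proof of Theorem 3.1.**

*An upper bound.* Every censored pair satisfies

$$\operatorname{sgn}(y_j-y_i)\le 1-2f_{ij}-h_i+f_{ij}h_i. \tag{8}$$

If $f_{ij}=1$, both sides equal $-1$. If $f_{ij}=0$ and $h_i=1$, the right side is $0$ and $y_j\le y_i$. Otherwise the right side is $1$.

Let $\tilde R(y)$ be (2) with this substitution for all censored pairs, so that $R\le\tilde R$. Since $f_{ij}=1$ requires $c_j<c_i$, the right side of (3) is $\max\tilde R$. We show that $R$ attains this value.

*Reduction to a grid.* With the other outcomes fixed, $\tilde R$ depends on $y_j=t$ through $2p_jG_j(t)$, where

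$$\begin{aligned}G_j(t)={}&\sum_{\ell\in\mathcal E}p_\ell k_{\ell j}\operatorname{sgn}(t-y_\ell)+\sum_{\ell\in\mathcal C}p_\ell k_{\ell j}^+(2-h_\ell)\mathbf 1\{t>c_\ell\}\\&-\mathbf 1\{t=\tau\}\sum_{\ell\in\mathcal C}p_\ell k_{j\ell}^+\mathbf 1\{y_\ell>c_j\}.\end{aligned} \tag{9}$$

The recorded outcomes and censoring times divide $(0,\tau)$ into open cells, and $G_j$ is constant on each cell in $W_j$. At a dividing point in $W_j$, it is at most the average of its values on the two adjacent cells, both of which lie in $W_j$. We may therefore restrict each $y_j$ to a grid consisting of one point per cell, together with $\tau$ if it is finite. Among the grid maximizers of $\tilde R$, choose $y$ to minimize $\sum_jy_j$.

*There are no avoidable inversions.* Suppose that $i\prec j$ is one, and put $s=y_j<t=y_i$. Both values lie in both windows. The choice of $y$ gives $G_i(t)>G_i(s)$ and $G_j(t)\le G_j(s)$. We obtain a contradiction by showing that

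$$G_j(t)-G_j(s)\ge G_i(t)-G_i(s).$$

For the first two sums in (9), this holds term by term, because each term is a nondecreasing function of the outcome times a coefficient ordered by (7). This excludes all avoidable inversions with $t<\tau$.

If $t=\tau$, we also need $k_{j\ell}^+\mathbf 1\{y_\ell>c_j\}\le k_{i\ell}^+\mathbf 1\{y_\ell>c_i\}$ for each $\ell\in\mathcal C$. By (7), a failure would require $j\prec\ell$ and $c_j<y_\ell\le c_i<y_j$. Then $j\prec\ell$ would be an avoidable inversion with $y_j<\tau$, which we have just excluded.

*Attainment.* Perturb the censored outcomes below $\tau$ within their cells, so that those sharing a cell are ordered by $b-a$. This leaves $\tilde R$ unchanged. Take a censored pair $i\prec j$ with $f_{ij}=0$. Before the perturbation, $y_i\le y_j$. Afterwards, either both outcomes equal $\tau$ or $y_i<y_j$. Thus (8) is an equality for every censored pair $i\prec j$, and $R=\max\tilde R$.

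The interaction in (3) vanishes if $\tau=\infty$ or $\mathcal F=\emptyset$, which gives (4). After sorting the times, cumulative sums evaluate each $g_j$ on the grid in $O(n)$ operations. ∎

**Proposition A.1.** *For $n$ equally weighted cases and a score $S$ without ties, the sharp bounds on $\kappa(S)$ can be computed in $O(n^2)$ operations.*

*Proof.* Take $B=S$ and $A$ constant, so that $R=\kappa(S)/2$. By (4), we may assume $\tau<\infty$. For censored pairs use

$$\operatorname{sgn}(y_j-y_i)\le1-2f_{ij}-h_ih_j.$$

Every pair is comparable under $\prec$ and has weight $n^{-2}$. If $q$ censored cases are assigned $\tau$, it follows that

$$R(y)\le R_{\mathcal E}+\sum_{j\in\mathcal C}g_j^0(y_j)-\binom q2n^{-2},$$

where $g_j^0$ is $g_j$ without its last term. For each $q$, maximize the right side by assigning $\tau$ to the $q$ cases with the largest values of $g_j^0(\tau)-\max_{t<\tau}g_j^0(t)$, and giving the others their best grid point below $\tau$.

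By (7), $g_j^0-g_i^0$ is nondecreasing when $i\prec j$. Swapping the outcomes in an avoidable inversion therefore preserves $q$ and does not decrease the right side. It strictly increases $\sum b_jy_j$, so finitely many swaps remove all such inversions. The perturbation above then gives equality. Maximizing over $q$ gives the upper bound, and replacing $S$ by $-S$ gives the lower bound. ∎

### A.2 Hardness and approximation

**Proof of Theorem 3.2.** An ordering of the outcomes relative to each other and to the recorded times witnesses $\overline R\ge0$, so the problem is in coNP. We reduce from the NP-complete problem of deciding whether a planar graph $G$ has independence number $\operatorname{ind}(G)\ge q$ [Garey et al., 1976].

We specify the scores by two orderings of the cases. Thus $i\prec j$ when $i$ precedes $j$ in the $B$-order and follows it in the $A$-order. A *block* is a set of cases with a common censoring time, listed consecutively and in the same order under both scores.

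*Step 1: Encoding a spin system.* Suppose we have blocks $J$ of $4m_J$ cases with censoring times $c_J\in\{0,2,4\}$, such that

$$I\prec J\quad\Longrightarrow\quad c_I>c_J. \tag{10}$$

Given integers $\eta_J$, define for $\sigma_J\in\{-1,1\}$

$$E(\sigma)=\sum_{I\prec J}m_Im_J\sigma_I\sigma_J+\sum_Jm_J\eta_J\sigma_J.$$

We add recorded cases so that

$$\tfrac{n^2}{2}\,\overline R=\text{const}-4\min_\sigma E(\sigma). \tag{11}$$

Throughout, "const" denotes a quantity computable in polynomial time.

For each block $J$, add $L_J$ *markers* with outcome $c_J+1$. Place them directly after $J$ in the $B$-order and directly before it in the $A$-order. They lie above $J$ under $\prec$, and relate to every other block as $J$ does. Also add $H$ *anchors* with outcome $\tau=6$, first in the $B$-order and last in the $A$-order. Take $H$ even and larger than the number of censored cases.

Consider $nG_j(t)$ from (9) for $j\in J$ and $t>c_J+1$:

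- Markers with outcomes at most $c_J+1$ contribute constants.
- Later markers have $k_{\ell j}\ge0$ by (10), so their terms are nondecreasing. The second sum in (9) is also nondecreasing.
- Moving to $t=\tau$ gains $H$ from the anchors and loses less than $H$ from the last sum.

Hence a grid maximizer of $\tilde R$ gives each $j\in J$ either the outcome $\tau$ or an outcome in $(c_J,c_J+1)$.

For these assignments, every censored pair $i\prec j$ has $f_{ij}=1-h_j$, and the right side of (8) equals $-1+2h_j-h_ih_j$. Therefore, with sums over censored cases,

$$\tfrac{n^2}2\tilde R=\text{const}-\sum_{i\prec j}h_ih_j-\sum_J\lambda_J\sum_{j\in J}h_j,\qquad\lambda_J=2L_J-H-2\sum_{I\prec J}(4m_I+L_I).$$

This is affine in each block's total, so we may take $h$ constant on blocks.

Let $d_J$ be the sum of $m_I$ over blocks comparable with $J$. Enlarge $H$ to exceed every $2|\eta_J-d_J|$. Choose the $L_J$ for censoring times 4, 2 and 0 in turn, so that $\lambda_J=2(\eta_J-d_J)$. They are positive integers. Since there are only three rounds, they are polynomially bounded in $\sum_J(m_J+|\eta_J|)$. Substituting $\sigma_J=2h_J-1$ gives (11).

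*Step 2: Arranging the graph.* A planar graph has a straight-line drawing on a polynomial-size grid, computable in polynomial time [de Fraysseix et al., 1990]. Shear such a drawing of $G$ so that its vertices have distinct heights. Draw a horizontal line through each vertex and one between each two consecutive heights. Subdivide the edges where they meet these lines, and call the result $G'=(V',E')$.

Order $V'$ by height, and from left to right within a height. Write each edge as $(u,v)$ with $u<v$. Edges join consecutive lines without crossing, so in lexicographic order both of their endpoints are nondecreasing. Choose one subdivision vertex on each original edge and give it the sign $\epsilon_v=-1$. All other vertices have $\epsilon_v=1$.

For each $v\in V'$, create a cluster of four blocks $v_1,v_2,v_3,v_4$ with $m$-values $2N,N,N,2N$. List the clusters in the order of $V'$ under both scores. Within a cluster, use

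$$B\text{-order: }v_2,v_1,v_4,v_3,\qquad\quad A\text{-order: }v_1,v_3,v_2,v_4.$$

The only relations among these blocks are $v_2\prec v_1$, $v_2\prec v_3$ and $v_4\prec v_3$.

For each edge $e=(u,v)\in E'$, create a block with $m_e=1$. In the $A$-order, place it between $u_2$ and $u_4$. In the $B$-order, place it between $v_2$ and $v_1$ if $\epsilon_v=1$, and between $v_1$ and $v_4$ otherwise. List edge blocks that share a position in lexicographic order.

The edge blocks then have the same order under both scores, so they are mutually incomparable. No block lies above $e=(u,v)$. The blocks below it are $u_4$, all blocks of clusters strictly between $u$ and $v$, the block $v_2$, and also $v_1$ if $\epsilon_v=-1$.

Censor the edge blocks at 0, the blocks $v_1,v_3$ at 2, and the blocks $v_2,v_4$ at 4. Then (10) holds. For each original vertex $v$, set $\eta_{v_2}=\deg_G(v)-1$. Set all other $\eta_J$ to zero.

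*Step 3: Minimizing the energy.* Take $N=1+6|V'||E'|+\sum_J|\eta_J|$. The interactions inside a cluster are minimized exactly when, for some sign $\sigma_v$,

$$\sigma_{v_2}=\sigma_{v_4}=\sigma_v,\qquad\sigma_{v_1}=\sigma_{v_3}=-\sigma_v.$$

Any other pattern costs at least $2N^2$ more. All remaining terms of $E$ together have absolute value less than $N^2$. So every minimizer has this pattern in every cluster.

Each cluster then satisfies $\sum_{s=1}^4m_{v_s}\sigma_{v_s}=0$. The terms involving $e=(u,v)$ therefore total $N\sigma_e(2\sigma_u+\epsilon_v\sigma_v)$. Their minimum over $\sigma_e$ is $-N(2+\epsilon_v\sigma_u\sigma_v)$.

The path that replaces an original edge $uv$ has exactly one negative sign. Minimizing over its interior vertices leaves $\text{const}+N\sigma_u\sigma_v$. Writing $\sigma_v=2x_v-1$ with $x_v\in\{0,1\}$, we obtain

$$\begin{aligned}\min E&=\text{const}+N\min_\sigma\Big\{\sum_{uv\in G}\sigma_u\sigma_v+\sum_{v\in G}(\deg_G(v)-1)\sigma_v\Big\}\\&=\text{const}+N\min_x\Big\{4\sum_{uv\in G}x_ux_v-2\sum_{v\in G}x_v\Big\}=\text{const}-2N\operatorname{ind}(G).\end{aligned}$$

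The last equality holds because, if $x_u=x_v=1$ on an edge, setting $x_u=0$ lowers the objective.

*Step 4: Moving the threshold to zero.* By (11), $\frac{n^2}2\overline R=K_0+8N\operatorname{ind}(G)$ for a computable integer $K_0$ of polynomial size. Append two recorded cases at the end of both orders, with the scores disagreeing on this pair. Giving them the outcomes 1 and 3 changes $K_0$ by $+1$ or $-1$, as we choose. Repeat until $K_0=-8Nq$. Then $\overline R<0$ if and only if $\operatorname{ind}(G)<q$. ∎

**Proof of Theorem 3.3.**

*Computation.* The objective in (5) depends on each outcome only through the cell, dividing point or horizon at which it lies. Choose a representative $t$ for each of these $O(n)$ possibilities. Use binary variables $\xi_{jt}=\mathbf 1\{y_j>t\}$ and $\zeta_{jt}=\mathbf 1\{y_j'\le t\}$.

The terms $g_j$ are affine in these variables. Each interaction has the form $\xi\zeta$ or $(1-\xi)(1-\zeta)$, and each of these equals an affine function minus $\frac12|\xi-\zeta|$. The negative of the objective is thus an affine function plus a nonnegative combination of terms $|\xi-\zeta|$. Up to a constant, this is an $s$–$t$ cut function. Arcs of infinite capacity enforce the windows and monotonicity in $t$. There are $O(n^2)$ nodes and arcs.

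*Validity.* Taking $y'=y$ in (5) gives $R^+\ge\overline R$, by Theorem 3.1.

*Rounding.* Let $(y,y')$ attain (5). Independently for each censored case, choose $y_j$ or $y_j'$ with equal probability. The expected value of $\tilde R$ at this assignment, minus $R^+$, is

$$\sum_{\mathcal F}w_{ij}\Big\{\tfrac14(h_i+h_i')(f_{ij}+f_{ij}')-\tfrac12(h_if_{ij}'+h_i'f_{ij})\Big\}=\tfrac14\sum_{\mathcal F}w_{ij}(h_i-h_i')(f_{ij}-f_{ij}').$$

This is at least $-\frac14\sum_{\mathcal F}w_{ij}$. Since $\max\tilde R=\overline R$, the first inequality follows.

*Relative length.* Let $M=\sum_{i,j\in\mathcal C}w_{ij}$. Exchanging the scores reverses $\prec$. A censored pair $i\prec j$ is thus an override pair for the upper endpoint if $c_j<c_i$, and for the lower endpoint if $c_i<c_j$. It cannot be both, so

$$R^+-R^-\le\overline R-\underline R+M/4.$$

The last open cell lies in every censored window. Place all censored outcomes in it, once in increasing and once in decreasing order of $b-a$. The two regrets differ by $2M$. Hence $M\le(\overline R-\underline R)/2$, which gives the factor $9/8$.

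*Two censoring times.* Every $(i,j)\in\mathcal F$ has $i$ censored at the later time and $j$ at the earlier one. The value of (5) at $(y,y')$ is then the average of two values of $\tilde R$. One uses $y$ for later cases and $y'$ for earlier cases, and the other does the reverse. So $R^+\le\overline R$, and the same argument applies to the lower endpoint. ∎

### A.3 Instruments and sampling

**Proof of Theorem 3.4.** Fix $x$. A law $\mu$ for $Y$ is compatible with the observations at $Z=z$ if and only if

$$\mu\ge e_z\ \text{ as measures},\qquad(\mu-e_z)\{Y>s\}\ge r_z(s)\ \text{ for every grid point }s. \tag{12}$$

Necessity is immediate. For sufficiency, match the censored mass to $\mu-e_z$, starting with the latest censoring time. The inequalities ensure that enough later outcome mass remains at each stage.

Condition (12) holds for all $z$ exactly when $\nu=\mu-e$ is nonnegative and

$$\nu\{Y>s\}\ge r_z(s)-\sum_{u>s}\{e(u)-e_z(u)\}\quad\text{for all }s,z.$$

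The left side is nonnegative and nonincreasing in $s$. These inequalities are therefore equivalent to $\nu\{Y>t\}\ge r(t)$ for all $t$.

At $s=0$, the right side of the display equals $1-\sum_te(t)$, so $r(0)$ is at least this value. The true conditional law of $Y$ satisfies all the constraints, so $r(0)$ is at most this value. Since $r$ is nonincreasing, $(e,r)$ defines a law $P^*$. The combined constraints are exactly (12) for that law.

Finally, take any laws $\mu_x$ that satisfy these constraints. Draw $(X,Z)$ from its observed law, and draw $(Y,W)$ from the matching for $(x,z)$. This reproduces the data and satisfies Assumption 1. ∎

**Proof of Theorem 3.5.**

*Coverage.* The true outcomes form a completion of $P_n$, whose regret lies in $[R^-(P_n),R^+(P_n)]$. This regret is $1-1/n$ times a U-statistic of order two with mean $R$ and kernel in $[-1,1]$. Such a statistic deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor n/2\rfloor t^2/2)$ [Hoeffding, 1963]. This proves coverage. Applying the same bound to completions of $P$ whose regrets approach $\overline R(P)$ gives $\mathbb E[\overline R(P)-\overline R(P_n)]^+=O(n^{-1/2})$.

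The remaining claims follow from Theorem 3.3 and exchange of the scores once we show that

$$\mathbb E[\overline R(P_n)-\overline R(P)]^+=O\big(\log^{3/2}(n)/\sqrt n\big). \tag{13}$$

*Transferring a completion.* Let $\mathcal Q$ consist of the functions $\pm\mathbf 1\{s\in J,\ y\in J'\}$, where $s$ is either score and $J,J'$ are lower half-lines. These may be open, closed, empty or the whole line. Put $d(\mu,\nu)=\sup_{\phi\in\mathcal Q}(\mu-\nu)\phi$.

Since $\operatorname{sgn}(s'-s)=\mathbf 1\{s<s'\}+\mathbf 1\{s\le s'\}-1$, the kernel of $\kappa$ is a sum of nine members of $\mathcal Q$ in either argument. Hence $|R(\mu)-R(\nu)|\le18\,d(\mu,\nu)$.

Let $\mu_n$ be a finitely supported completion attaining $\overline R(P_n)$. Let $\mathcal Q_n$ be the finite subfamily whose finite endpoints are coordinates of atoms of $\mu_n$. Every quadrant lies between two quadrants from this subfamily that have the same $\mu_n$-mass. So $d(\mu_n,\nu)$ is a maximum over $\mathcal Q_n$.

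For $\psi$ in the convex hull of $\mathcal Q$, define $\psi^*(O)=\max_{y\in W}\psi(A,B,y)$. Then $\mu_n\psi\le P_n\psi^*$, and the supremum of $\nu\psi$ over completions $\nu$ of $P$ is $P\psi^*$. These completions form a convex set, so the finite-dimensional minimax theorem gives

$$\inf_\nu d(\mu_n,\nu)=\max_{\psi\in\operatorname{conv}\mathcal Q_n}\inf_\nu(\mu_n-\nu)\psi\le\sup_{\psi\in\operatorname{conv}\mathcal Q}(P_n-P)\psi^*. \tag{14}$$

*Bounding the supremum.* Given $\psi$, average $m$ independent draws from the mixture that defines it. The evaluation maps $\phi\mapsto\phi(a,b,y)$ on $\mathcal Q$ form a bounded VC-subgraph class, so the expected uniform error of this average is $O(m^{-1/2})$. Thus $\psi$ is uniformly within $\varepsilon$ of an average of $m=O(\varepsilon^{-2})$ members of $\mathcal Q$. Taking maxima over windows preserves this error.

For such an average, the maxima over the $n$ sample windows are determined by:

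- the sign, score and endpoint types of each member;
- the positions of the score thresholds among the sample scores;
- the ordering of the time thresholds with each other, the recorded times, $0$ and $\tau$.

There are at most $\{K'(n+m)\}^{2m}$ possibilities, for a universal $K'$. The class $\{\psi^*\}$ therefore has empirical covering entropy $O(\varepsilon^{-2}\log(n/\varepsilon))$. By symmetrization and Dudley's entropy bound, the expectation of the right side of (14) is at most a constant times

$$\frac1{\sqrt n}+\frac1{\sqrt n}\int_{n^{-1/2}}^1\frac{\sqrt{\log(n/\varepsilon)}}{\varepsilon}\,d\varepsilon=O\Big(\frac{\log^{3/2}n}{\sqrt n}\Big).$$

Since $\overline R(P_n)-\overline R(P)\le18\inf_\nu d(\mu_n,\nu)$, this proves (13). ∎
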